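\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\sheaf}[1]{\mathcal{#1}}
\newcommand{\lattice}[1]{\mathbf{#1}}
\newcommand{\define}[1]{\textit{#1}}
\renewcommand{\vec}[1]{\mathbf{#1}}
\renewcommand{\preceq}{\preccurlyeq}
\renewcommand{\succeq}{\succcurlyeq}
\DeclareMathOperator{\id}{id}

\title{\LARGE \bf A Direct Proof of the Gossip Theorem\\ for Networks of Finite Lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit gossip on a network sheaf of finite lattices with join-preserving maps. Riess and Ghrist proved that, if every node keeps broadcasting, the states left unchanged by the asynchronous heat flow are exactly the sections of the sheaf. We give a four-sentence proof that works from the update formula, with no preliminary lemma on Galois connections. It rests on one inequality, which records the effect of one broadcast across one edge. Under the same hypotheses, the argument also shows that every trajectory settles, node by node, at the greatest section below its initial state.
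\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{sec:intro}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Diffusion is useful for consensus because it stops exactly when neighbors agree. Riess and Ghrist \cite{riess2022gossip} established this principle for agents who hold data in different finite lattices, compare those data through join-preserving maps, and broadcast asynchronously. Their main theorem says that, as long as no agent falls permanently silent, the equilibria of the resulting \define{heat flow} are the globally consistent states, or \define{sections}.

The purpose of this note is to simplify the proof. Once the update is written out as a meet of joins, both implications can be read from it. An agent who agrees with a neighbor finds its own state among the terms of the corresponding join, and so does not move. An agent who hears a neighbor ends up, when compared on their common edge, below what it heard. If nobody moves and both speak, the two must therefore agree: see \S\ref{sec:harmonic}.

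\paragraph*{Related work}
The Tarski Laplacian and its synchronous fixed point theorem are due to Ghrist and Riess \cite[Thm.~3.1]{ghrist2022tarski}. A precursor is the alternating method of max-plus algebra \cite{cuninghame2003}. The closest work to ours is \cite{riess2022gossip}, which deduces the asynchronous theorem from a lemma on Galois connections, stated there without proof and proved in \cite[Props.~2.1, 2.2]{ghrist2022tarski}. Riess's thesis derives the synchronous theorem from two further lemmas \cite[Thm.~7.1]{riess2022thesis} and also treats gossip. Ghrist, Lopez, North, and Riess \cite[Thm.~4.12]{ghrist2025categorical} extend the synchronous theorem to quantale-enriched categories, taking right adjoints as a hypothesis.

The two order-theoretic observations we use are classical: they are the opening steps of residuation theory \cite{ore1944,blyth1972}. We claim no new lattice theory. Our contribution is to apply these steps directly to the update, where they already finish the proof. Convergence of fair monotone iterations to an extremal fixed point is the principle of chaotic iteration, for which see Apt \cite[\S 2.1]{apt1999}, who credits Cousot and Cousot. The limit of the synchronous flow is identified in \cite[Prop.~4.16]{ghrist2025categorical}.

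\paragraph*{Outline}
After recalling lattices and sheaves (\S\ref{sec:bg}), we set up the dynamics (\S\ref{sec:problem}). The proof, a comparison with the earlier argument, and convergence occupy \S\ref{sec:proof}. Two examples (\S\ref{sec:examples}) show that the hypotheses used in the proof cannot be dropped.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Background}
\label{sec:bg}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Lattices}

A \define{finite lattice} is a finite partially ordered set $(\lattice{P},\preceq)$ in which every subset $A$ has a least upper bound $\bigvee A$ (its \define{join}) and a greatest lower bound $\bigwedge A$ (its \define{meet}). The empty join is the least element $\bot$, and the empty meet is the greatest element $\top$.

A map $\varphi:\lattice{P}\to\lattice{Q}$ of finite lattices is \define{join-preserving} if $\varphi(\bigvee A)=\bigvee\varphi(A)$ for all $A\subseteq\lattice{P}$. By induction on $|A|$, this is the same as preserving $\bot$ and binary joins, which is the definition in \cite{riess2022gossip}. Such a map preserves order, since $p\preceq p'$ gives $\varphi(p')=\varphi(p)\vee\varphi(p')$.

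\subsection{Network Sheaves}

Let $G=(V,E)$ be an undirected graph, with loops allowed, and let $N_i$ be the set of neighbors of node $i$.

\begin{definition}
A \define{sheaf of finite lattices} $\sheaf{F}$ over $G$ consists of finite lattices $\sheaf{F}(i)$ for $i\in V$ and $\sheaf{F}(ij)=\sheaf{F}(ji)$ for $ij\in E$, together with join-preserving \define{structure maps}
\[
f_{ij}:\sheaf{F}(i)\to\sheaf{F}(ij),\qquad i\in V,\ j\in N_i .
\]
\end{definition}

The map $f_{ij}$ is written $\sheaf{F}_{i\trianglelefteq ij}$ in \cite{riess2022gossip}. An \define{assignment} is a tuple $\vec{x}\in\prod_{i\in V}\sheaf{F}(i)$. Assignments are ordered coordinatewise.

\begin{definition}
An assignment $\vec{x}$ is a \define{section} if $f_{ij}(x_i)=f_{ji}(x_j)$ on every edge $ij$.
\end{definition}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Problem Formulation}
\label{sec:problem}
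%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The model is that of \cite{riess2022gossip}. A \define{firing sequence} $\tau$ lists the set $\tau_t\subseteq V$ of nodes that broadcast at each time $t=0,1,2,\dots$. All messages are received and processed in the round in which they are sent.

\begin{assumption}[Liveness]
Each node belongs to $\tau_t$ for infinitely many $t$.
\end{assumption}

\begin{definition}
For $\varphi:\lattice{P}\to\lattice{Q}$, put $\varphi^+(q)=\bigvee\{p\in\lattice{P} : \varphi(p)\preceq q\}$. The \define{asynchronous Tarski Laplacian} is
\[
(L_t\vec{x})_i=\bigwedge_{j\in N_i\cap\tau_t} f_{ij}^+\bigl(f_{ji}(x_j)\bigr),
\]
and \define{heat flow} is the recursion $\vec{x}[t+1]=(\id\wedge L_t)\,\vec{x}[t]$.
\end{definition}

With the definitions substituted, heat flow reads
\begin{equation}
\label{eq:flow}
x_i[t+1]\;=\;x_i[t]\,\wedge\bigwedge_{j\in N_i\cap\tau_t}\ \bigvee A_{ij}[t],
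\end{equation}
where
\[
A_{ij}[t]=\bigl\{p\in\sheaf{F}(i) : f_{ij}(p)\preceq f_{ji}(x_j[t])\bigr\}.
\]
An assignment $\vec{x}$ is a \define{time-independent solution} if the constant sequence $\vec{x}[t]=\vec{x}$ satisfies \eqref{eq:flow} for all $i$ and $t$. The problem is to identify these solutions.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A Direct Proof}
\label{sec:proof}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Harmonic states}
\label{sec:harmonic}

The following is \cite[Thm.~1]{riess2022gossip}.

\begin{theorem}[Riess--Ghrist]
\label{thm:main}
Let $\sheaf{F}$ be a sheaf of finite lattices with join-preserving structure maps, and let $\tau$ satisfy liveness. An assignment is a section of $\sheaf{F}$ if and only if it is a time-independent solution of heat flow.
\end{theorem}

\begin{proof}
If $\vec{x}[t]$ is a section, then $x_i[t]$ belongs to each $A_{ij}[t]$, so it lies below each join in \eqref{eq:flow}, and $x_i[t+1]=x_i[t]$.

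Conversely, when a neighbor $j$ of $i$ fires at time $t$, \eqref{eq:flow} gives $x_i[t+1]\preceq\bigvee A_{ij}[t]$, and applying $f_{ij}$ yields
\begin{equation}
\label{eq:key}
f_{ij}(x_i[t+1])\;\preceq\bigvee_{p\in A_{ij}[t]}f_{ij}(p)\;\preceq\; f_{ji}(x_j[t]).
\end{equation}
For a time-independent solution this says $f_{ij}(x_i)\preceq f_{ji}(x_j)$. Each end of every edge fires at some time, so the inequality holds in both directions, and $\vec{x}$ is a section.
\end{proof}

\subsection{Comparison and scope}

Written out in full, the argument of \cite{riess2022gossip,ghrist2022tarski} has three stages.
\begin{enumerate}
\item Prove $\varphi^+\varphi\succeq\id$ and $\varphi\varphi^+\preceq\id$.
\item Combine these with the monotonicity of $\varphi$ and $\varphi^+$ to obtain the adjunction $\varphi(p)\preceq q\Leftrightarrow p\preceq\varphi^+(q)$.
\item Recast equilibrium as $\vec{x}\preceq L_t\vec{x}$, transpose each term through the adjunction, and pair each broadcast with a later reply.
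\end{enumerate}
The first sentence of our proof and the estimate \eqref{eq:key} are the two computations of stage~1, carried out on the update itself. Stage~2 disappears, and of stage~3 only the exchange of $i$ and $j$ remains.

The proof also shows where each hypothesis enters. That sections are time-independent uses nothing about the maps or about $\tau$. The converse uses join preservation once, and needs only one message in each direction along each edge. It therefore also covers broadcasts to selected neighbors, provided every such message is sent at some time. Finiteness serves only to make the joins and meets exist and the joins be preserved, so the same proof applies to complete lattices with maps that preserve all joins.

\subsection{Convergence of gossip}

Inequality \eqref{eq:key} holds along every trajectory. It thus also yields the convergence asserted in \cite{riess2022gossip}, by the usual reasoning for chaotic iteration \cite{apt1999}.

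\begin{corollary}
\label{cor:convergence}
Under the hypotheses of Theorem~\ref{thm:main}, each coordinate $x_i[t]$ of a heat flow trajectory is eventually constant, and the limit $\vec{x}^*$ is the greatest section below $\vec{x}[0]$. If $V$ is finite, the limit is reached in finitely many rounds.
\end{corollary}

\begin{proof}
By \eqref{eq:flow}, $x_i[t]$ descends in a finite lattice, so it settles at some $x_i^*\preceq x_i[0]$. For finite $V$, all nodes have settled by a common time. Given an edge $ij$, liveness lets $j$ fire after both ends have settled, and then \eqref{eq:key} gives $f_{ij}(x_i^*)\preceq f_{ji}(x_j^*)$. By symmetry, $\vec{x}^*$ is a section.

If $\vec{y}\preceq\vec{x}[t]$ is a section, then $f_{ij}(y_i)=f_{ji}(y_j)\preceq f_{ji}(x_j[t])$. So $y_i$ belongs to each $A_{ij}[t]$, and \eqref{eq:flow} gives $\vec{y}\preceq\vec{x}[t+1]$. By induction, every section below $\vec{x}[0]$ is below $\vec{x}^*$.
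\end{proof}

In particular, all firing sequences that satisfy liveness lead from a given initial state to the same section.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Examples}
\label{sec:examples}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The proof of Theorem~\ref{thm:main} uses two facts: both ends of each edge fire, and the maps preserve joins. Without either one, the conclusion can fail.

\subsection{A silent node}

Suppose that node $j$ never fires and has a neighbor $i\neq j$. Take every lattice to be $\{0,1\}$ and every structure map to be the identity. Set $x_j=0$, and $x_k=1$ for $k\neq j$. Every join in \eqref{eq:flow} equals $1$, so $\vec{x}$ is time-independent. It is not a section, since $x_i\neq x_j$.

\subsection{A map that fails to preserve joins}

Let $\varphi:\lattice{P}\to\lattice{Q}$ be any order-preserving map of finite lattices that is not join-preserving. Then some $B\subseteq\lattice{P}$ has $q\prec\varphi(p)$, where $p=\bigvee B$ and $q=\bigvee\varphi(B)$. Run \eqref{eq:flow} on a single edge carrying the maps
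\[
\lattice{P}\xrightarrow{\ \varphi\ }\lattice{Q}\xleftarrow{\ \id\ }\lattice{Q},
\]
starting from $(p,q)$. The join at the first node has every element of $B$ among its terms, so it lies above $p$. The join at the second node is $\varphi(p)$, which lies above $q$. Hence $(p,q)$ is time-independent for every firing sequence, although $\varphi(p)\neq q$.

\begin{thebibliography}{9}

\bibitem{riess2022gossip}
H.~Riess and R.~Ghrist, ``Diffusion of information on networked lattices by gossip,'' in \emph{Proc. 61st IEEE Conference on Decision and Control}, pp.~5946--5952, 2022. arXiv:2204.00167.

\bibitem{ghrist2022tarski}
R.~Ghrist and H.~Riess, ``Cellular sheaves of lattices and the Tarski Laplacian,'' \emph{Homology, Homotopy and Applications}, vol.~24, no.~1, pp.~325--345, 2022. Numbering follows arXiv:2007.04099.

\bibitem{cuninghame2003}
R.~A. Cuninghame-Green and P.~Butkovi\v{c}, ``The equation $A\otimes x=B\otimes y$ over $(\max,+)$,'' \emph{Theoretical Computer Science}, vol.~293, no.~1, pp.~3--12, 2003.

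\bibitem{riess2022thesis}
H.~Riess, \emph{Lattice Theory in Multi-Agent Systems}. PhD thesis, University of Pennsylvania, 2022. arXiv:2304.02568.

\bibitem{ghrist2025categorical}
R.~Ghrist, M.~Lopez, P.~R. North, and H.~Riess, ``Categorical diffusion of weighted lattices,'' arXiv:2501.03890, revised version.

\bibitem{ore1944}
O.~Ore, ``Galois connexions,'' \emph{Transactions of the American Mathematical Society}, vol.~55, pp.~493--513, 1944.

\bibitem{blyth1972}
T.~S. Blyth and M.~F. Janowitz, \emph{Residuation Theory}. Pergamon Press, 1972.

\bibitem{apt1999}
K.~R. Apt, ``The essence of constraint propagation,'' \emph{Theoretical Computer Science}, vol.~221, pp.~179--210, 1999. arXiv:cs/9811024.

\end{thebibliography}

\end{document}
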